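\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dir}{dir}

\title{The Square-Root Threshold for Autoregressive Sequences:\\
Exponential Concentration versus Permanent Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How slowly may the influence of distant context decay if an autoregressive sequence is to forget its prompt and its Lipschitz functions are to concentrate? Let $v_n$ be the largest change in a next-token log-probability caused by altering the context beyond the last $n$ tokens. We prove that there is a phase transition at the scale $v_n\asymp n^{-1/2}$. Our main result is a binary kernel, arbitrarily close to a fair coin, with $v_n\le Cn^{-1/2}$ and continuum many mutually singular stationary laws. It stores any infinite bit string forever, and large deviations of a simple additive reward have at least polynomial probability under every prompt. This settles the critical case of the uniqueness problem for $g$-measures, where non-uniqueness was known with $(v_n)\in\ell^{2+\varepsilon}$ and uniqueness was known for $\limsup\sqrt n\,v_n<2$. In the other direction, if $\limsup\sqrt n\,v_n<2\sqrt2$, then the stationary law is unique and Bernoulli, and all Lipschitz functions satisfy an exponential large deviation bound, uniformly in the prompt.
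\end{abstract}

\section{Introduction}
\label{sec:intro}

An autoregressive model extends a prompt $x$ by sampling tokens $X_1,X_2,\dots$ one at a time. Suppose that a score $f$ changes by at most $1$ when one token is changed. A basic form of long-context stability is the bound
\begin{equation}
\label{eq:stable}
\PP_x\bigl(|f(X_1,\dots,X_N)-\EE_y f(X_1,\dots,X_N)|\ge\varepsilon N\bigr)\le 2e^{-\kappa(\varepsilon)N}
\end{equation}
for all prompts $x,y$ and all large $N$. It says that the score concentrates around a value that, to leading order, does not depend on the prompt. We ask how much \textbf{long-range influence} is compatible with \eqref{eq:stable}. Influence is measured by the variation $v_n$ defined in Section~\ref{sec:setup}.

Concentration inequalities for such sequences are usually proved by coupling or transportation \cite{marton}. Li \cite{li} obtains a McDiarmid inequality from the resolvent of a matrix of worst-case influences, and applies it to language models whose influences sum to less than one. Chazottes, Gallo and Takahashi \cite{cgt} prove Gaussian concentration when $\sum v_n<\infty$.

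Inequality \eqref{eq:stable} forces the stationary law to be unique. The uniqueness problem goes back to Doeblin and Fortet \cite{df}, and to Keane \cite{keane}, who called these laws $g$-measures. Summable variation suffices, as does a weaker condition of Berbee \cite{berbee}. Bramson and Kalikow \cite{bk} showed that $v_n\to0$ does not. Johansson and \"Oberg \cite{jo} proved uniqueness for $(v_n)\in\ell^2$, while Berger, Hoffman and Sidoravicius \cite{bhs} gave a counterexample in $\ell^{2+\varepsilon}$ for each $\varepsilon>0$. Johansson, \"Oberg and Pollicott \cite{jop} proved uniqueness and the Bernoulli property for $v_n=o(n^{-1/2})$. Berger, Conache, Johansson and \"Oberg \cite{bcjo} then proved uniqueness when $\limsup\sqrt n\,v_n<2$. They suggested that there may be a phase transition at this scale, as in the long-range Ising model. To our knowledge, it has remained open whether $v_n=O(n^{-1/2})$ forces uniqueness.

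The obstacle to a counterexample is \textbf{constant noise at every scale}. The classical examples pass a bit from long time scales to short ones by slightly biasing the tokens. They need the errors at successive scales to be summable. But a bias $Cn^{-1/2}$ observed for $n$ steps is misread with a probability that does not tend to zero. A bit passed down through infinitely many such scales is lost.

We remove this obstacle by letting each scale transmit only an \textbf{edit}. Each scale holds a word, obtained from the word one scale below by a single edit in the direction of the word one scale above. A transmission error then costs at most two units of progress towards the stored string. Correct transmissions produce a steady gain, which outweighs a small constant error rate.

The results are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Permanent memory at the critical rate.} There is a binary kernel with $v_n=O(n^{-1/2})$ and continuum many stationary laws (Theorem~\ref{thm:memory}). A window of $n$ tokens reveals order $\log n$ stored bits, which is the largest possible order.
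\item \textbf{Concentration below the threshold.} Inequality \eqref{eq:stable} holds whenever $\limsup\sqrt n\,v_n<2\sqrt2$, and under a weaker averaged condition (Theorem~\ref{thm:conc}).
\item \textbf{Failure of concentration above it.} For the kernel of Theorem~\ref{thm:memory}, an additive reward deviates by order $N$ with at least polynomial probability under every prompt (Proposition~\ref{prop:reward}).
\end{itemize}

\section{Problem Setup and Preliminaries}
\label{sec:setup}

Let $\cA$ be a finite alphabet. A \emph{context}, or prompt, is a sequence $x=(\dots,x_{-1},x_0)$ of tokens. A \emph{kernel} assigns to each context a strictly positive probability vector $g(\cdot\mid x)$ on $\cA$. Its \emph{variations} form the nonincreasing sequence
\[
v_n:=\sup\Bigl\{\Bigl|\log\frac{g(a\mid x)}{g(a\mid y)}\Bigr| : a\in\cA,\ x\text{ and }y\text{ have the same last }n\text{ tokens}\Bigr\},\qquad n\ge0.
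\]
We always assume $v_0<\infty$. Under $\PP_x$ we set $X_t=x_t$ for $t\le0$ and draw each later token from $g$. We write $P^x_N$ for the law of $(X_1,\dots,X_N)$, and $\cF_t=\sigma(X_s:s\le t)$. A \emph{stationary law} for $g$ is a shift-invariant measure on $\cA^{\mathbb Z}$ under which $X_t$ has conditional law $g(\cdot\mid\dots,X_{t-2},X_{t-1})$ given $\cF_{t-1}$. If $v_n\to0$, one exists by compactness.

\begin{condition}[Unit Sensitivity]
\label{cond:lip}
The function $f:\cA^N\to\mathbb R$ satisfies $|f(z)-f(z')|\le\#\{i:z_i\ne z'_i\}$.
\end{condition}

We call $g$ \emph{stable} if for each $\varepsilon>0$ there are $\kappa(\varepsilon)>0$ and $N_0$ such that \eqref{eq:stable} holds for all $N\ge N_0$, all prompts $x,y$ and all $f$ satisfying Condition~\ref{cond:lip}.

Let $D(\cdot\|\cdot)$ denote relative entropy. If $|\log(p/q)|\le v$, Hoeffding's lemma gives $0=\log\EE_p(q/p)\le-D(p\|q)+v^2/2$. By the chain rule,
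\begin{equation}
\label{eq:kl}
D(P^x_N\|P^y_N)\le\tfrac12\sum_{k<N}v_k^2 .
\end{equation}
By convexity, the same bound holds for any two mixtures of the laws $P^x_N$.

\section{Permanent Memory at the Critical Rate}
\label{sec:memory}

\subsection{Registers, Edits and the Kernel}

Let $\mathbb T$ be the tree of finite binary words, in which each word is adjacent to its two one-letter extensions. There are four \emph{edits} $u\mapsto u\cdot a$. Edits $a=0$ and $a=1$ append that letter. Edit $a=2$ deletes the last letter, if there is one. Edit $a=3$ does nothing. Let $\dir(u,u')$ be the edit that makes the first step of the path from $u$ to $u'$, with $\dir(u,u)=3$. The \emph{median} of a finite list of words is the longest word that is a prefix of more than half of the entries.

Fix a large integer $L$, and for $j\ge1$ put
\[
L_j:=2^jL,\qquad b_j:=\frac{1000}{\sqrt{L_j}},\qquad \delta:=\sum_{j\ge1}b_j=\frac{1000}{(\sqrt2-1)\sqrt L}.
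\]
Given $X\in\{-1,1\}^{\mathbb Z}$, we define \emph{registers} $h_j(t)\in\mathbb T$ for $j\ge0$ and $t\in\mathbb Z$. They determine the \emph{requested edits} and the \emph{lags}
\begin{equation}
\label{eq:edit}
a_j(t):=\dir\bigl(h_{j-1}(t-2L_j),\,h_{j+1}(t-2L_j)\bigr),\qquad \ell_j(t):=4j+a_j(t),\qquad j\ge1.
\end{equation}
The register $h_0(t)$ is the empty word. For $j\ge1$, the register $h_j(t)$ is computed from the window $I=(t-L_j,t]\cap\mathbb Z$ as follows.
\begin{enumerate}[leftmargin=*]
\item Let $u$ be the median of the list $(h_{j-1}(s-2L_j))_{s\in I}$, and let $S:=\{s\in I:h_{j-1}(s-2L_j)=u\}$.
\item If $|S|<L_j/4$, set $h_j(t):=u$.
\item Otherwise set $h_j(t):=u\cdot\hat a$, where $\hat a$ is the least $a\in\{0,1,2,3\}$ that maximizes
\begin{equation}
\label{eq:score}
T_a:=\sum_{s\in S}X_{s-4j-a}\Bigl(X_s-\sum_{1\le i\le j-2}b_iX_{s-\ell_i(s)}\Bigr).
\end{equation}
\end{enumerate}
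This is a valid induction on $j$, because the lags in \eqref{eq:score} involve only $h_0,\dots,h_{j-1}$. All definitions commute with the shift. The kernel is
\begin{equation}
\label{eq:kernel}
g(\sigma\mid\dots,X_{t-2},X_{t-1}):=\frac{1+\sigma\, m(t)}2,\qquad m(t):=\sum_{j\ge1}b_jX_{t-\ell_j(t)},\qquad\sigma=\pm1 .
\end{equation}
Thus with probability $b_j$ the next token copies the token at lag $\ell_j(t)$, and with probability $1-\delta$ it is a fair coin. Level $j$ announces its requested edit through its choice of lag, and \eqref{eq:score} tries to read that choice back. The registers are functions of the visible tokens, so there is no hidden state.

\subsection{The Permanent Memory Theorem}

\begin{theorem}[Permanent Memory]
\label{thm:memory}
For every sufficiently large $L$, the kernel \eqref{eq:kernel} has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
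\item $|g-\frac12|\le\delta/2$, and $v_n\le 3\cdot10^4\,n^{-1/2}$ for all $n\ge1$.
\item The register $h_j(t)$ is a function of the $6L_j$ tokens ending at time $t$.
\item For every $\xi\in\{0,1\}^{\mathbb N}$ there is a stationary law $\mu_\xi$ such that, for all $j\ge1$ and $t\in\mathbb Z$,
\begin{equation}
\label{eq:decode}
\mu_\xi\bigl(h_j(t)\text{ does not begin with }\xi_1\cdots\xi_{\lceil j/2\rceil}\bigr)\le4^{-j}.
\end{equation}
\end{enumerate}
In particular, the laws $\mu_\xi$ are pairwise singular.
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:memory}]
The full proof is in Appendix~\ref{app:memory}.

\emph{Step 1: Locality.} Level $j$ reads $O(L_j)$ tokens and contributes a bias $O(L_j^{-1/2})$. This gives (i) and (ii).

\emph{Step 2: Transmission.} The statistic \eqref{eq:score} selects a frequently requested edit, except with a small conditional probability that is bounded uniformly in $j$.

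\emph{Step 3: Deficits.} Let $w_j$ measure how far $h_j$ falls short of $j$ units of progress towards $\xi$. After a correct transmission, $w_j\le\max\{w_{j-1},w_{j+1}-1\}$. In all cases, $w_j\le w_{j-1}+2$. Here the right sides are evaluated at suitable earlier times.

\emph{Step 4: Maximum Principle.} These inequalities give a three-term inequality for the exponential moments of the $w_j$. We pin a very high register to $\xi$, solve the inequality, and send the pinned level to infinity.
\end{proof}

\begin{remark}[Origin of the Ingredients]
Superposing small biases on many scales is the method of \cite{bk}, and passing a bit from long scales to short ones is central to \cite{bhs}. Correcting errors by a backtracking walk on a tree is familiar from coding with feedback and from interactive coding \cite{berlekamp,schulman}. Subtracting the stronger signals in \eqref{eq:score} is successive cancellation. The stability estimate is in the spirit of Toom's theory of noisy automata \cite{toom}. The new element is the two-sided rule \eqref{eq:edit}, which makes a constant error rate per scale tolerable.
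\end{remark}

\section{Theoretical Comparisons and Optimality}
\label{sec:optimal}

\subsection{Concentration Below the Threshold}

The constant in Theorem~\ref{thm:memory}(i) cannot be made small.

\begin{condition}[Sub-critical Square Variation]
\label{cond:sub}
$\displaystyle\liminf_{n\to\infty}\frac1{\log n}\sum_{k<n}v_k^2<8$.
\end{condition}

\begin{theorem}[Exponential Concentration]
\label{thm:conc}
Every kernel on a finite alphabet that satisfies Condition~\ref{cond:sub} is stable. Its stationary law is unique and isomorphic to a Bernoulli shift.
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:conc}]
The full proof is in Appendix~\ref{app:conc}. Let $\tau$ be the asymptotic fraction of tokens on which the outputs of two worst-case prompts must disagree. A block coupling with restarts makes the outputs agree, with probability bounded below, on a fixed fraction of a long interval. Conditioning on that part of the output costs little entropy, so the remaining tokens can still be coupled at rate $\tau$. Hence $\tau\le(1-c)\tau$ for some $c>0$, and $\tau=0$. A transportation inequality then gives \eqref{eq:stable}.
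\end{proof}

\begin{corollary}[Phase Transition]
\label{cor:transition}
Let $c_*$ be the supremum of all $c$ such that every kernel with $\limsup\sqrt n\,v_n<c$ is stable. Then
\[
2\sqrt2\le c_*\le3\cdot10^4 .
\]
The same bounds hold if stability is replaced by uniqueness of the stationary law, and if only binary kernels are allowed.
\end{corollary}

\begin{proof}
If $\limsup\sqrt n\,v_n<2\sqrt2$, then Condition~\ref{cond:sub} holds. The upper bounds follow from Theorem~\ref{thm:memory} and Proposition~\ref{prop:reward} below.
\end{proof}

\begin{remark}[Comparison with Earlier Criteria]
\leavevmode
\begin{enumerate}[leftmargin=*]
\item \emph{Uniqueness.} Condition~\ref{cond:sub} is implied by square summability \cite{jo}, by $v_n=o(n^{-1/2})$ \cite{jop}, and by $\limsup\sqrt n\,v_n<2$ \cite{bcjo}. Theorem~\ref{thm:memory} shows that the $o$ in the second condition cannot be replaced by $O$. The block coupling with restarts that we use comes from \cite{jop,bcjo}. We add an overlap estimate that yields the constant $2\sqrt2$, and the step from partial agreement to concentration.
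\item \emph{Concentration.} The influence matrix of \cite{li} satisfies $H_{i,j}\le v_{j-i-1}$, so the uniform bound given there applies when $\sum v_n<1$. The bound of \cite{cgt} applies when $\sum v_n<\infty$. Theorem~\ref{thm:conc} allows much slower decay. Its conclusion is weaker, since it controls deviations of order $N$ and not those of order $\sqrt N$.
\end{enumerate}
\end{remark}

\subsection{Optimality of the Storage Rate}

By Theorem~\ref{thm:memory}, any window of $n$ tokens reveals the first $\frac12\log_2n-O(1)$ bits of $\xi$, with error probability $O(n^{-2})$. No kernel at the critical rate can reveal more than a constant multiple of this number of bits.

\begin{proposition}[Capacity of a Window]
If $v_n=O(n^{-1/2})$, then the mutual information between a random prompt and any fixed window of $n$ generated tokens is $O(\log n)$.
\end{proposition}

\begin{proof}
The conditional and unconditional laws of the window are both mixtures of the laws $P^z_n$. Apply \eqref{eq:kl}.
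\end{proof}

\section{Application to Long-Context Rewards}
\label{sec:rewards}

The memory in Theorem~\ref{thm:memory} is visible to a simple reward. Put $n_1:=6L_1$, and count the times at which the first register holds the one-letter word $1$:
\[
f_N:=\frac1{n_1}\sum_{t=n_1}^N\one\{h_1(t)=1\}.
\]
Each token affects at most $n_1$ terms, so $f_N$ satisfies Condition~\ref{cond:lip}.

\begin{proposition}[Failure of Concentration]
\label{prop:reward}
For the kernel \eqref{eq:kernel} there are constants $c,C>0$ and a stationary law $\bar\mu$ such that, for all large $N$, all $y\in\mathbb R$ and all prompts $x$,
\[
\bar\mu\bigl(|f_N-y|\ge cN\bigr)\ge\tfrac16,\qquad \PP_x\bigl(|f_N-y|\ge cN\bigr)\ge N^{-C}.
\]
\end{proposition}

\begin{proof}
Take $\xi,\xi'$ with $\xi_1=0$ and $\xi'_1=1$, and put $\bar\mu=\frac12(\mu_\xi+\mu_{\xi'})$. Let $F=(N-n_1+1)/n_1$, so that $0\le f_N\le F$. By \eqref{eq:decode}, the mean of $f_N$ is at most $F/4$ under $\mu_\xi$ and at least $3F/4$ under $\mu_{\xi'}$. Markov's inequality gives
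\[
\mu_\xi(f_N\le3F/8)\ge\tfrac13,\qquad \mu_{\xi'}(f_N\ge5F/8)\ge\tfrac13 .
\]
So the event $E=\{|f_N-y|\ge F/8\}$ has probability at least $1/3$ under one of the two laws. This proves the first bound.

Let $\nu$ be the marginal of that law on $\cA^N$. It is a mixture of the laws $P^z_N$. The entropy inequality and \eqref{eq:kl} give
\[
\tfrac13\log\frac1{P^x_N(E)}\le D(\nu\|P^x_N)+\log2=O(\log N).\qedhere
\]
\end{proof}

Infinite prompts are not essential here. In the finite-history setting of \cite{li}, take $p_j(\cdot\mid x_{1:j-1})$ to be the conditional probabilities of $\bar\mu$. Each is an average of $g$ over contexts ending in $x_{1:j-1}$, so these kernels obey the same bound on $v_n$. Yet $f_N$ has variance of order $N^2$.

The example is a worst case, and it says nothing about any particular trained model. It shows that bounded logits and a context truncation error of $O(n^{-1/2})$ are not enough to guarantee stability.

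\section{Conclusion and Future Work}

The transition between forgetting and permanent memory occurs at the scale $v_n\asymp n^{-1/2}$. For a small constant, every kernel has one stationary law and exponential concentration. For a large constant, a binary kernel can retain infinitely many bits. Three questions remain open.
\begin{enumerate}[leftmargin=*]
\item \textbf{The Critical Constant.} We have not determined $c_*$, and we have not tried to optimize its upper bound.
\item \textbf{Irregular Rates.} Let $(r_n)$ be nonincreasing with $\liminf(\log n)^{-1}\sum_{k<n}r_k^2>0$. Is there an unstable kernel with $v_n=O(r_n)$? Theorem~\ref{thm:conc} shows that the assumption is necessary. Theorem~\ref{thm:memory} gives such a kernel when $\liminf\sqrt n\,r_n>0$.
\item \textbf{Attractive Kernels.} Our kernel is not designed to be monotone in the context. Can a monotone kernel with $v_n=O(n^{-1/2})$ have two stationary laws?
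\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:memory}}
\label{app:memory}

Take $L\ge4$ so large that
\begin{equation}
\label{eq:largeL}
10240\,(L^{-1/2}+\delta)\le2^{-33}.
\end{equation}
Then $\delta\le1/10$, and $4j+3\le L_j$ for all $j\ge1$.

\subsection*{Step 1: Locality}

We show by induction that $h_j(t)$ depends only on the tokens in $(t-6L_j,t]$. Suppose this holds at the levels below $j$, and let $s\in I$. The register $h_{j-1}(s-2L_j)$ is constant if $j=1$, and otherwise uses only tokens after time $t-3L_j-6L_{j-1}=t-6L_j$. For $i\le j-2$, the lag $\ell_i(s)$ uses only tokens after time $s-14L_i>t-5L_j$. The tokens that appear explicitly in \eqref{eq:score} come after time $t-2L_j$. This proves (ii). It also shows that
\begin{equation}
\label{eq:local}
a_j(t)\text{ depends only on the tokens in }(t-14L_j,\,t-2L_j].
\end{equation}

Hence the $j$th term of $m(t)$ depends only on the last $14L_j$ tokens. Since $|m|\le\delta$, we have $|g-\frac12|\le\delta/2$ and
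\[
v_n\le\frac2{1-\delta}\sum_{j:\,14L_j>n}b_j\le\frac{2}{0.9}\cdot\frac{1000\sqrt{14/n}}{1-2^{-1/2}}\le\frac{3\cdot10^4}{\sqrt n}.
\]
This proves (i).

\subsection*{Step 2: Transmission}

Fix $\xi$ and $K\ge1$. Define a truncated kernel $g^K$ by keeping only the terms $j\le K$ of $m(t)$, and by replacing $h_{K+1}$ with the constant word $\xi_1\cdots\xi_{K+1}$ in the definition of $a_K$. The functions $h_0,\dots,h_K$ and $a_1,\dots,a_{K-1}$ are unchanged, and \eqref{eq:local} still holds. The kernel $g^K$ has finite memory, so it has a stationary law. Until the last paragraph of Step 4 we work under this law, and $m$, $a_K$ and $h_{K+1}$ denote the modified objects.

Fix $1\le j\le K$ and a time $t$, and put $\mathcal G=\cF_{t-2L_j}$. The median $u$, the set $S$ and the edits $a_j(s)$ for $s\in I$ are all $\mathcal G$-measurable. Let
\[
N_a:=\#\{s\in S:a_j(s)=a\},\qquad
\mathcal E:=\bigl\{|T_a-b_jN_a|>b_jL_j/64\text{ for some }a\in\{0,1,2,3\}\bigr\}.
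\]

\begin{lemma}
\label{lem:channel}
$\PP(\mathcal E\mid\mathcal G)\le2^{-32}$.
\end{lemma}

\begin{proof}
Fix $a$ and write $\ell=4j+a$. We have $\ell_i(s)=\ell$ exactly when $i=j$ and $a_j(s)=a$. Therefore $T_a-b_jN_a=A_1+A_2$, where
\[
A_1=\sum_{s\in S}X_{s-\ell}\bigl(X_s-m(s)\bigr),\qquad
A_2=\sum_{i=\max(1,j-1)}^{K}b_i\sum_{\substack{4i\le\ell'\le4i+3\\ \ell'\ne\ell}}\ \sum_{s\in S}\one\{\ell_i(s)=\ell'\}X_{s-\ell}X_{s-\ell'} .
\]
Given $\mathcal G$, the term $A_1$ is a sum of at most $L_j$ martingale differences, each with conditional range $2$. By the Azuma--Hoeffding inequality,
\[
\PP\bigl(|A_1|>b_jL_j/128\mid\mathcal G\bigr)\le2\exp\Bigl(-\frac{1000^2}{2\cdot128^2}\Bigr)\le2^{-35}.
\]

Consider an innermost sum of $A_2$, and let $d=\min(\ell,\ell')$, so that $d\le\min(L_i,L_j)$. The sum equals $\sum_{s\in I}\theta_sX_{s-d}$, with
\[
\theta_s=\one\{s\in S\}\,\one\{\ell_i(s)=\ell'\}\,X_{s-\max(\ell,\ell')} .
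\]
Each $\theta_s$ is $\cF_{s-d-1}$-measurable. Indeed, $\mathcal G\subset\cF_{s-d-1}$, the lag $\ell_i(s)$ is $\cF_{s-2L_i}$-measurable, and $\ell\ne\ell'$. So $\sum_s\theta_s(X_{s-d}-m(s-d))$ is a sum of martingale differences, with conditional second moment at most $L_j$. Also $|\sum_s\theta_sm(s-d)|\le\delta L_j$. Since $\sum_{i\ge j-1}b_i\le5b_j$,
\[
\EE\bigl[|A_2|\mid\mathcal G\bigr]\le20\,b_j\bigl(\sqrt{L_j}+\delta L_j\bigr).
\]
Markov's inequality and \eqref{eq:largeL} give $\PP(|A_2|>b_jL_j/128\mid\mathcal G)\le2560(L^{-1/2}+\delta)\le2^{-35}$. Summing both bounds over the four values of $a$ proves the lemma.
\end{proof}

Suppose that $|S|\ge L_j/4$ and that $\mathcal E$ does not occur. Then $\max_aN_a\ge L_j/16$, and so
\begin{equation}
\label{eq:frequent}
N_{\hat a}\ge\max_aN_a-L_j/32\ge L_j/32 .
\end{equation}

\subsection*{Step 3: Deficits}

Let $|u\wedge\xi|$ be the length of the longest common prefix of $u$ and $\xi$. The \emph{progress} of $u$ is $\pi(u):=2|u\wedge\xi|-|u|$.

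\begin{lemma}
\label{lem:tree}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all words $u,u'$, we have $\pi(u\cdot\dir(u,u'))\ge\min\{\pi(u)+1,\pi(u')\}$.
\item If $u$ is the median of a list, then at least half of the entries $p$ satisfy $p=u$ or $\pi(p)\le\pi(u)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every word $u$ has exactly one \emph{uphill} neighbour, at which $\pi$ is larger by one. It is the next prefix of $\xi$ if $u$ is a prefix of $\xi$, and the parent of $u$ otherwise. At all other neighbours $\pi$ is smaller by one. After a downhill step, the only uphill step is the step back. So a simple path that starts downhill continues downhill. This proves (a).

By the definition of the median, each component of $\mathbb T\setminus\{u\}$ contains at most half of the entries. On every component other than that of the uphill neighbour, $\pi\le\pi(u)-1$. This proves (b).
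\end{proof}

Define the \emph{deficit} $w_j(t):=j-\pi(h_j(t))$. Since $|h_j(t)|\le j$, we have $0\le w_j\le2j$. Also $w_0=w_{K+1}=0$. For $s\in I$ write $s'=s-2L_j$.

If $\mathcal E$ does not occur, then
\begin{equation}
\label{eq:good}
w_j(t)\le\max\{w_{j-1}(s'),\,w_{j+1}(s')-1\}\quad\text{for at least }L_j/32\text{ times }s\in I .
\end{equation}
To see this, suppose first that $|S|<L_j/4$. Then $h_j(t)=u$, and Lemma~\ref{lem:tree}(b) gives $\pi(u)\ge\pi(h_{j-1}(s'))+1$ for at least $L_j/4$ times $s$. For these, $w_j(t)\le w_{j-1}(s')$. If instead $|S|\ge L_j/4$, then \eqref{eq:frequent} gives at least $L_j/32$ times $s$ with
\[
h_j(t)=h_{j-1}(s')\cdot\dir\bigl(h_{j-1}(s'),h_{j+1}(s')\bigr),
\]
and Lemma~\ref{lem:tree}(a) applies.

Whether or not $\mathcal E$ occurs, $\pi(h_j(t))\ge\pi(u)-1$. By Lemma~\ref{lem:tree}(b),
\begin{equation}
\label{eq:always}
w_j(t)\le w_{j-1}(s')+2\quad\text{for at least }L_j/2\text{ times }s\in I .
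\end{equation}

\subsection*{Step 4: Maximum Principle}

Let $z=2^{18}$. By \eqref{eq:good} and \eqref{eq:always},
\[
z^{w_j(t)}\le\frac{32}{L_j}\sum_{s\in I}\Bigl(z^{w_{j-1}(s')}+z^{w_{j+1}(s')-1}\Bigr)+\one_{\mathcal E}\,\frac{2z^2}{L_j}\sum_{s\in I}z^{w_{j-1}(s')} .
\]
All deficits on the right are $\mathcal G$-measurable, and Lemma~\ref{lem:channel} gives $2z^2\,\PP(\mathcal E\mid\mathcal G)\le32$. By stationarity, the finite numbers $M_j:=\EE z^{w_j(t)}$ do not depend on $t$. Taking expectations,
\[
M_j\le64M_{j-1}+2^{-13}M_{j+1}\quad(1\le j\le K),\qquad M_0=M_{K+1}=1 .
\]
The numbers $Q_j=128^{-j}M_j$ are positive and satisfy $Q_j\le\frac12Q_{j-1}+\frac1{64}Q_{j+1}$. So their maximum is attained at $j=0$ or $j=K+1$, and $M_j\le128^j$.

If $h_j(t)$ does not begin with $\xi_1\cdots\xi_{\lceil j/2\rceil}$, then $\pi(h_j(t))\le|h_j(t)\wedge\xi|<j/2$, and so $w_j(t)>j/2$. This has probability at most $128^jz^{-j/2}=4^{-j}$. Thus \eqref{eq:decode} holds for $j\le K$ under the stationary law of $g^K$.

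Finally, let $\mu_\xi$ be a weak limit point of these laws as $K\to\infty$. The kernel $g$ is continuous, and $|g^K-g|\le\sum_{j\ge K}b_j\to0$ uniformly. Hence $\mu_\xi$ is a stationary law for $g$. The event in \eqref{eq:decode} depends on finitely many tokens, so its bound passes to the limit. By the Borel--Cantelli lemma, $h_j(0)$ converges letter by letter to $\xi$, almost surely under $\mu_\xi$. The laws $\mu_\xi$ are therefore pairwise singular. \qed

\section{Proof of Theorem~\ref{thm:conc}}
\label{app:conc}

Since $(v_n)$ is nonincreasing, Condition~\ref{cond:sub} implies $v_n\to0$. Let $W(\nu,\nu')$ be the least expected Hamming distance over all couplings of $\nu$ and $\nu'$. Put
\[
\tau_N:=\frac1N\sup_{x,y}W(P^x_N,P^y_N),\qquad\tau:=\inf_{N\ge1}\tau_N .
\]
The first lemma is a block version of Marton's argument \cite{marton}.

\begin{lemma}
\label{lem:transport}
If $D(\nu\|P^x_N)\le\Delta$ and $D(\nu'\|P^y_N)\le\Delta$, then for every integer $B\ge1$,
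\[
W(\nu,\nu')\le\tau_BN+B+\sqrt{2BN\Delta}.
\]
\end{lemma}

\begin{proof}
Couple $\lfloor N/B\rfloor$ successive blocks of length $B$, each optimally given the two prefixes. The leftover tokens cost at most $B$. Given the first prefix, let $e$ be the total variation distance between the laws of the next block under $\nu$ and under $P^x_N$. Define $e'$ in the same way from the second prefix, $\nu'$ and $P^y_N$. By the triangle inequality, the block costs at most $B(e+\tau_B+e')$. Pinsker's inequality, the chain rule and the Cauchy--Schwarz inequality bound the expected sum of $e$ over all blocks by $\sqrt{N\Delta/(2B)}$. The same holds for $e'$.
\end{proof}

The \emph{overlap} of two laws on a finite set is $\sum_z\min\{\nu(z),\nu'(z)\}$. For $\gamma>0$, define
\[
u_k:=\frac{v_k^2}8+\sinh\frac{v_k}2-\frac{v_k}2+\frac\gamma{k+1},\qquad U(n):=\sum_{k<n}u_k .
\]
Then $U(n)\to\infty$. Since $\sinh(v/2)-v/2=o(v^2)$, Condition~\ref{cond:sub} lets us fix $\gamma$ so small that
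\begin{equation}
\label{eq:U}
\liminf_{n\to\infty}U(n)/\log n<1 .
\end{equation}

\begin{lemma}
\label{lem:overlap}
Suppose that $x$ and $y$ have the same last $a$ tokens. Then $P^x_m$ and $P^y_m$ have overlap at least $\exp(-V-\sqrt{2V})$, where $V=U(a+m)-U(a)$.
\end{lemma}

\begin{proof}
Append the same tokens to both contexts. At the step with index $k\in[a,a+m)$, the contexts share their last $k$ tokens. Let $p$ and $q$ be the two next-token laws, and set
\[
Z_k=\sum\sqrt{pq},\qquad r=\sqrt{pq}/Z_k,\qquad \lambda_k=\tfrac12\log(p/q).
\]
Then $|\lambda_k|\le v_k/2$, $p=Z_kre^{\lambda_k}$ and $q=Z_kre^{-\lambda_k}$. Summing over tokens gives
\[
Z_k^{-1}=\EE_r\cosh\lambda_k\le e^{v_k^2/8},\qquad \EE_r\sinh\lambda_k=0 .
\]
The second identity implies $|\EE_r\lambda_k|\le\sinh(v_k/2)-v_k/2$.

Let $R$ be the law obtained by drawing each common token from $r$. Splitting $\sum_k\lambda_k$ into its conditional means and a martingale, we get
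\[
\EE_R\Bigl|\sum_k\lambda_k\Bigr|\le\sum_k\Bigl(\sinh\frac{v_k}2-\frac{v_k}2\Bigr)+\Bigl(\sum_k\frac{v_k^2}4\Bigr)^{1/2}.
\]
The overlap equals $\EE_R\bigl[\exp(-|\sum_k\lambda_k|)\prod_kZ_k\bigr]$. Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:window}
There are $\eta\in(0,\frac12]$ and infinitely many $n$ with the following property. For all prompts $x,y$, there is an interval $J\subset[1,2n]$ of $\lfloor n/2\rfloor$ positions such that the laws of $X_J$ under $\PP_x$ and $\PP_y$ have overlap at least $\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:U}, there is $\theta>1$ such that $ne^{-\theta U(n)}$ is unbounded. Let $u_*=\sup_ku_k$. Choose $A>u_*$ so large that
\[
p:=\exp\bigl(-(A+u_*)-\sqrt{2(A+u_*)}\bigr)\ge2e^{-\theta A}.
\]
For $i\ge0$ let $t_i=\max\{n:U(n)\le iA\}$. Then $0=t_0<t_1<\cdots$ and $U(t_i)-U(t_{i-1})\le A+u_*$. For $t_{i-1}<n\le t_i$ we have $ne^{-\theta U(n)}\le t_ie^{-\theta A(i-1)}$, so the sequence $t_i(p/2)^i$ is unbounded. Each of its infinitely many record indices $r$ satisfies
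\begin{equation}
\label{eq:record}
t_ip^i\le2^{i-r}t_rp^r\qquad(i\le r).
\end{equation}
Fix such an $r\ge1$ and put $n=t_r$.

We couple $\PP_x$ and $\PP_y$ through successive attempts, each with at most $r$ stages. At the start of stage $i$, the two contexts share their last $t_{i-1}$ tokens. By Lemma~\ref{lem:overlap}, the two laws of the next $t_i-t_{i-1}$ tokens have a common component of mass $p$. Toss an independent coin with success probability $p$. On success, draw one block from this component for both sequences and go on to the next stage. On failure, draw the blocks from the two residual laws and start a new attempt. An attempt that passes stage $r$ is \emph{complete}, and is also followed by a new attempt. Every block has the correct conditional law, so this is a coupling.

The pairs (duration, outcome) of the attempts are independent and identically distributed. An attempt is complete with probability $p^r$. By \eqref{eq:record}, its mean duration is at most $\sum_{i=1}^rp^{i-1}t_i\le2p^{r-1}n$. By Wald's identity, the expected number of attempts that start after fewer than $n$ tokens is at least $1/(2p^{r-1})$. The expected number of complete ones among them is therefore at least $p/2$.

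At most one of these attempts is complete, since a complete attempt lasts $n$ steps. So with probability at least $p/2$, the sequences agree on $(s,s+n]$ for some $0\le s<n$. With $k=\lfloor n/2\rfloor$, this interval contains $(n-k,n]$ or $(n,n+k]$. One of the two serves as $J$, with $\eta=p/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
We first show that $\tau=0$. Put $\Lambda_N=\sum_{k<N}v_k=o(N)$. For all contexts $z,z'$ and all $m\le N$,
\begin{equation}
\label{eq:ratio}
P^z_m\le e^{\Lambda_N}P^{z'}_m .
\end{equation}
Call a law on $\cA^m$, $m\le N$, \emph{admissible} if it is at most $2e^{\Lambda_N}P^z_m$ for some $z$. By Lemma~\ref{lem:transport}, two admissible laws on $\cA^m$ are at distance at most $\tau m+e_N$, where
\[
e_N:=\inf_{B\ge1}\Bigl\{(\tau_B-\tau)N+B+\sqrt{2BN(\Lambda_N+\log2)}\Bigr\}=o(N).
\]

Take $n$ from Lemma~\ref{lem:window} and put $N=2n$. Fix $x,y$ and the corresponding interval $J$. We couple $X\sim P^x_N$ and $Y\sim P^y_N$ in three steps.
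\begin{enumerate}[leftmargin=*]
\item The laws of $X_J$ and $Y_J$ are mixtures of the laws $P^z_{|J|}$, and they have a common component of mass $\eta\le\frac12$. By \eqref{eq:ratio}, the two normalized residual laws are admissible. So $X_J$ and $Y_J$ can be coupled at cost at most $(1-\eta)\tau|J|+e_N$.
\item By Bayes' formula and \eqref{eq:ratio}, the conditional law given $X_J$ of the tokens of $X$ before $J$ is admissible. The same holds for $Y$. Couple these two laws optimally.
\item Given all tokens up to the end of $J$, the laws of the remaining tokens are admissible. Couple them optimally.
\end{enumerate}
The total cost is at most $\tau N-\eta\tau|J|+3e_N$, whatever $x$ and $y$ are. Hence
\[
\tau N\le\tau_NN\le\tau N-\eta\tau\lfloor N/4\rfloor+3e_N
\]
for infinitely many $N$. This forces $\tau=0$.

\emph{Stability.} Given $\varepsilon>0$, choose $B$ with $\tau_B\le\varepsilon/4$, and let $N\ge4B/\varepsilon$. Suppose that $E=\{f-\EE_yf\ge\varepsilon N\}$ is nonempty. Apply Lemma~\ref{lem:transport} with $\nu=P^x_N(\cdot\mid E)$, $\nu'=P^y_N$ and $\Delta=-\log P^x_N(E)$. By Condition~\ref{cond:lip},
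\[
\varepsilon N\le W(\nu,\nu')\le\varepsilon N/2+\sqrt{2BN\Delta}.
\]
So $P^x_N(E)\le\exp(-\varepsilon^2N/(8B))$. The same bound for $-f$ gives \eqref{eq:stable}.

\emph{Uniqueness and the Bernoulli property.} The $N$-token marginals of any two stationary laws are mixtures of the laws $P^x_N$, so they are at distance at most $\tau_NN$. Lemma~\ref{lem:transport} with $\Delta=0$ shows that $\tau_N\to0$. Testing against sums of shifts of a local function shows that the two laws coincide. Under the stationary law, the conditional law of the next $N$ tokens given the past is likewise within $\tau_NN$ of their unconditional law. This is the very weak Bernoulli property. By Ornstein's theorem \cite{ornstein}, a stationary finite-valued process with this property is isomorphic to a Bernoulli shift.
\end{proof}

\end{document}
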